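# An Exact Criterion for Escaping Small-Gain Conditions: Partial-State DADS Control of Linear Plants with Unmatched Nonlinear Unmodeled Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when partial-state adaptive feedback can overcome unmodeled dynamics of arbitrary and unknown strength. The plant is a stabilizable linear system with measured state, connected through $N$ given channels to unmeasured blocks. The blocks may be nonlinear, time-varying and infinite-dimensional. They are practically input-to-state stable, with gains and decay rates that are known up to one parameter of unknown size. We give a necessary and sufficient condition on the channels, which is decided by at most $N$ subspace computations. If it holds, a smooth feedback with the one-integrator update law of Deadzone-Adapted Disturbance Suppression (DADS) keeps all states bounded and regulates the output to any assigned accuracy. If it fails, first-order linear blocks with bounded time-varying coefficients and bounded forcing prevent this, even when the controller knows the bounds and measures the blocks. No matching, triangularity, relative degree or minimum-phase assumption is imposed on the plant.

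## 1. Introduction

The standard treatment of unmodeled dynamics is to make the gain of the controlled plant so small that the small-gain theorem applies. This has been done for matched uncertainties [21], for strict-feedback systems [7, 8] and for feedforward systems [1]. It requires a bound on the strength of the interconnection.

The DADS scheme of Karafyllis and Krstic [10, 11, 14] combines nonlinear damping with one adaptive gain and a deadzone. A related update law is used in $\lambda$-tracking [5]. In [12] they showed that DADS needs no bound on the strength of matched unmodeled dynamics, and they asked for a characterization of the systems for which such robustness is possible. Later work covers scalar plants coupled to infinite-dimensional systems [13], and strict-feedback plants whose unmeasured dynamics are driven by the regulated output [9]. These results give sufficient conditions. On the negative side, [10] exhibits unmatched systems for which the objective cannot be met.

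In this paper we obtain the characterization for all interconnections of a stabilizable linear plant, whose state is measured, with finitely many stable unmeasured blocks. Static nonlinearities count as blocks. There are only two possibilities.

* The channels can be ordered so that each one can be almost decoupled from the signals driving it and the later channels, and also from the regulated output as long as a disturbed channel remains. Then DADS succeeds for every prescribed growth of the gains, with no bound on their size (Theorem 1).
* No such ordering exists. Then first-order linear time-varying blocks with known bounds defeat every controller (Theorem 2).

Thus the class of solvable structures is the same for linear blocks of large known size and for nonlinear, infinite-dimensional blocks of unknown size (Theorem 3). The nominal plant must be linear, so the general nonlinear vector fields of [12] and the uncertain virtual control coefficients of [9] are not covered.

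The closest earlier work outside adaptive control is that of Willems and Willems [26]. They used invariant subspaces to find conditions under which linear feedback tolerates arbitrary noise intensities or memoryless nonlinearities in given channels, and the idea of opening uncertain loops by disturbance decoupling goes back to them. For one channel, our test is the condition for almost disturbance decoupling with stability [22, 25]. Structural conditions for arbitrarily large parametric uncertainty were given in [20, 24], and recursive designs for interlaced systems in [23]. To our knowledge, the necessity of the multi-channel test against arbitrary controllers, and its sufficiency for global adaptive regulation with nonlinear dynamic blocks, are new.

The proofs use several known ideas: $L^1$ duality [3], invariant convex sets and their support functions [2, 4], implicitly defined Lyapunov functions [16], and max-type Lyapunov functions [6]. Backstepping [17] and forwarding [18] are replaced by a single operation, the addition of support functions.

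Section 2 states the results, and Section 3 works out the criterion in special cases. All proofs are in Section 4. Section 5 lists the questions that remain open.

**Notation and Basic Notions.**

* $\mathbb{R}_+=[0,+\infty)$ and $x^+=\max(x,0)$. A prime denotes transposition, $|\cdot|$ is the Euclidean norm or the induced matrix norm, and gradients are columns. Smooth means $C^\infty$.

* $\mathcal H$ is the set of norms $h$ on $\mathbb{R}^n$ that are smooth for $p\ne0$ and whose Hessian at each $p\neq 0$ is positive definite on $p^\perp$. It is closed under sums and positive multiples. Homogeneity gives $p'\nabla h(p)=h(p)$ and $\nabla^2h(p)p=0$.

* For $h\in\mathcal H$ and a matrix $E$ with $n$ columns, we set
$$\Omega_h=\{y: p'y\le h(p)\text{ for all }p\},\qquad \|E\|_h=\max_{|q|\le1}h(E'q).$$
Then $|Ey|\le\|E\|_h$ for $y\in\Omega_h$. The map $h\mapsto\|E\|_h$ is subadditive and positively homogeneous.

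* We use three properties from [12]. *Practical Uniform Bounded-Input-Bounded-State* (p-UBIBS) means that the whole state is bounded in terms of the initial state and the size of the inputs. *Practical Input-to-Output Stability* (p-IOS) means that an output is bounded by a decaying function of the initial state plus a function of the size of the inputs. *Zero practical Output Asymptotic Gain* (zero p-OAG) means that the limit superior of the output norm has a bound independent of both. For input-to-state stability (ISS), see [19].

## 2. Main Results

Consider the plant

$$\dot y=Ay+BG(t)u+\sum_{i=1}^N D_iv_i,\qquad y\in\mathbb{R}^n,\ u\in\mathbb{R}^m. \tag{2.1}$$

The state $y$ is measured, $Hy$ is the regulated output, and $G(t)\in\mathbb{R}^{m\times m}$ is an unknown input gain. The vector $v_i$ is the output of an unmeasured block driven by $E_iy$. The matrices $A,B,H,D_i,E_i$ are known and may have any rank. We call $(D_i,E_i)$ the $i$-th *channel*. Each channel is declared either *disturbed* ($\nu_i=1$) or *undisturbed* ($\nu_i=0$).

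**Assumption (A):** *The pair $(A,B)$ is stabilizable.*

The prior information on the blocks is an *envelope*. It consists of a continuous function $\gamma:[1,+\infty)\times\mathbb{R}_+\to\mathbb{R}_+$, non-decreasing in both arguments, and a continuous function $\alpha:[1,+\infty)\times(0,+\infty)\to(0,+\infty)$, non-increasing in the first argument. We write

$$\gamma_i(\theta,r)=(\nu_i+r)\gamma(\theta,r).$$

A *solution* on $[0,T)$, $0<T\le+\infty$, consists of a locally absolutely continuous $y$ and measurable, locally bounded $u,G,v_i$ that satisfy (2.1) a.e. It *has size* $\theta\ge1$ if there are continuous functions $\Phi_i:[0,T)\to\mathbb{R}_+$, locally absolutely continuous on $(0,T)$, such that a.e.

$$\Phi_i>\gamma_i(\theta,|E_iy|)\ \Rightarrow\ \dot\Phi_i\le-\alpha(\theta,\Phi_i), \tag{2.2}$$

$$|v_i|\le\gamma_i\big(\theta,\max(\Phi_i,|E_iy|)\big), \tag{2.3}$$

$$|G|\le\theta,\qquad \xi'G\xi\ge|\xi|^2/\theta\quad\text{for all }\xi\in\mathbb{R}^m. \tag{2.4}$$

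Here $\Phi_i$ is the value of a Lyapunov functional of the $i$-th block. Neither $\theta$ nor $\Phi_i$ is available to the controller. The following observations show the scope of this description.

(i) Let $\dot w=f(w,E_iy,\delta)$ be a finite-dimensional block with a practical ISS Lyapunov function, as in [12], where $\delta$ collects bounded disturbances and time-varying parameters. Let $v_i$ be any continuous function of $(w,E_iy,\delta)$. Then (2.2), (2.3) hold with $\nu_i=1$, $\alpha\equiv1$, $\theta=1+\sup|\delta|$ and a suitable $\gamma$. Additive disturbances and static nonlinearities correspond to $\Phi_i\equiv0$.

(ii) An undisturbed channel models a vanishing perturbation. Its gains are linearly bounded near zero, with unknown slope.

(iii) The single envelope

$$\gamma(\theta,r)=\theta(1+r)^\theta,\qquad \alpha(\theta,r)=\min(1,r)^\theta/\theta \tag{2.5}$$

allows polynomial gains of unknown degree and algebraic decay of unknown order. The negative result needs only the *linear envelope*

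$$\gamma(\theta,r)=\theta,\qquad \alpha(\theta,r)=\min(r,r^2)/\theta. \tag{2.6}$$

We now define the criterion. For a matrix $E$ with $n$ columns, let $Z(E)$ be the set of initial values $p(0)$ of the bounded solutions $p:\mathbb{R}_+\to\mathbb{R}^n$ of

$$\dot p=-A'p-E'q,\qquad B'p\equiv0, \tag{2.7}$$

where $q$ is any measurable, essentially bounded input. The set $Z(E)$ is a subspace of $\ker B'$, and it can only grow when rows are added to $E$. Lemma 1 below computes it by linear algebra. Lemma 2 shows that vectors orthogonal to $Z(E)$ can be almost decoupled from $Ey$.

For a non-empty set $J\subseteq\{1,\dots,N\}$, put $\nu_J=\max_{i\in J}\nu_i$. Let $E[J]$ be the matrix obtained by stacking $\nu_JH$ and the matrices $E_i$, $i\in J$.

**Condition (O):** *Every non-empty $J\subseteq\{1,\dots,N\}$ contains an index $i$ with $D_i'Z(E[J])=\{0\}$.*

To test it, start with all channels and repeatedly remove an index with this property. If the procedure stops at a non-empty set, that set violates (O). Otherwise the channels can be renumbered so that

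$$D_i'Z\big(E[\{i,\dots,N\}]\big)=\{0\},\qquad i=1,\dots,N. \tag{2.8}$$

Conversely, (2.8) implies (O), by taking $i=\min J$. We therefore call (O) the *ordering condition*.

The controller has the update law of [12]:

$$u=k(y,z),\qquad \dot z=\Gamma\exp(-z)\big(V(y)-\varepsilon\big)^+,\qquad V(y)=\tfrac12|Hy|^2. \tag{2.9}$$

**Theorem 1:** *Let Assumption (A) and Condition (O) hold. For every envelope and all $\varepsilon,\Gamma>0$ there are a smooth map $k:\mathbb{R}^n\times\mathbb{R}\to\mathbb{R}^m$ with $k(0,z)\equiv0$ and a continuous non-decreasing function $\beta:\mathbb{R}_+\to\mathbb{R}_+$ with the following property. Consider any solution of (2.1), (2.9) on $[0,T)$ of any size $\theta\ge1$, and put $s_0=|y(0)|+\sum_i\Phi_i(0)+|z(0)|$. Then for $t\in[0,T)$,*

$$|y(t)|+\sum_{i}\Phi_i(t)+|z(t)|\le\beta(s_0)+\beta(\theta), \tag{2.10}$$

$$|Hy(t)|\le\beta(s_0)e^{-t}+\beta(\theta). \tag{2.11}$$

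*If $T=+\infty$, then*

$$\limsup_{t\to+\infty}V(y(t))\le\varepsilon. \tag{2.12}$$

*If all channels are disturbed, then in addition*

$$|y(t)|+\sum_{i}\Phi_i(t)\le\beta(s_0)e^{-t}+\beta(\theta). \tag{2.13}$$

Estimates (2.10), (2.11) and (2.12) are the p-UBIBS, p-IOS and zero p-OAG properties. For the blocks in (i), estimate (2.10) excludes finite escape times. For infinite-dimensional blocks the estimates hold on the interval of existence, and we do not study well-posedness. Estimate (2.13) says that the ultimate bound on the entire plant state does not deteriorate when the adaptive gain becomes large, although the uncertainty may be unmatched.

For the converse, suppose that a set $J$ violates (O). Take $G$ equal to the identity, $v_i=0$ for $i\notin J$, and the scalar blocks

$$\dot w_i=-w_i+a_i'(t)E_iy+\delta_i(t),\qquad v_i=b_i(t)w_i,\qquad w_i(0)=0,\qquad i\in J. \tag{2.14}$$

**Theorem 2:** *Let $J$ be non-empty, with $D_i'Z(E[J])\ne\{0\}$ for all $i\in J$. There are a constant $R>0$, depending only on the matrices, and a rule that selects $a_i(t),b_i(t)$ with $|a_i(t)|\le1$, $|b_i(t)|\le R$ from the values of $(y,w)$ on $[0,t]$, with the following property. For every $y(0)$, every measurable locally bounded input $u$, all continuous $\delta_i\ge0$ and every integer $\ell\ge1$,*

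$$\int_0^\ell\Big(\sum_{i\in J}\delta_i(t)-\nu_J|Hy(t)|\Big)dt\le R\Big(|y(\ell)|+\sum_{i\in J}|w_i(\ell)|\Big). \tag{2.15}$$

*In particular, suppose that only one forcing term $\delta_j$, $j\in J$, is non-zero.*

*(a) If $\nu_j=1$ and $\delta_j\equiv\bar\delta>0$, then either $y$ is unbounded or $\limsup_{t\to+\infty}|Hy(t)|\ge\bar\delta$.*

*(b) If $\nu_J=0$ and $\delta_j(t)=1/(1+t)$, then $y$ is unbounded.*

*For the envelope (2.6), the solution has size $\max(4,R,2\bar\delta)$ in case (a) and size $\max(4,R)$ in case (b).*

The rule is causal and (2.15) holds for every input signal. It therefore does not matter how the controller produces $u$, or whether it measures $w$. In case (b) no external disturbance acts, because $\delta_j$ is the state of the stable system $\dot\delta=-|\delta|\delta$, which is counted as part of the block.

Together, the two theorems give the characterization.

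**Theorem 3:** *Under Assumption (A), the following statements are equivalent.*

*(I) Condition (O) holds.*

*(II) For every envelope and all $\varepsilon,\Gamma>0$, there is a controller (2.9) with the properties in Theorem 1.*

*(III) There is an $\varepsilon>0$ with the following property for the envelope (2.6). For each $\theta\ge1$ there is a finite-dimensional feedback $u=k(t,y,\eta)$, $\dot\eta=f(t,y,\eta)$, with $k,f$ continuous and allowed to depend on $\theta$, such that every closed-loop solution of size $\theta$ has bounded $(y,\eta)$ and satisfies (2.12) when $T=+\infty$.*

The proofs rest on three lemmas. The first two are forms of known facts from geometric control theory (compare [22, 25, 27]), and we prove them in the form needed here.

**Lemma 1:** *Let $\mathcal V$ be the largest subspace of $\ker B'$ with $A'\mathcal V\subseteq\mathcal V+\operatorname{im}E'$. There is a matrix $F$ such that $L=-A'-E'F$ leaves $\mathcal V$ invariant and*
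$$Z(E)=\Big\{p\in\mathcal V:\ \sup_{t\ge0}|e^{Lt}p|<+\infty\Big\}.$$

**Lemma 2:** *Let Assumption (A) hold and let $x_0\perp Z(E)$. For every $\eta>0$ there are $T>0$ and a continuous input $u$ such that the solution of $\dot x=Ax+Bu$, $x(0)=x_0$, satisfies*
$$\int_0^T|Ex(t)|\,dt+|x(T)|<\eta.$$

For the third lemma, define

$$\Sigma=\{p\in\mathbb{R}^n:|p|=1,\ B'p=0\},\qquad \mathcal Ah(p)=p'A\nabla h(p).$$

The number $\mathcal Ah(p)$ is the outward component of the drift at the boundary point of $\Omega_h$ with unit normal $p$. The set $\Sigma$, which may be empty, consists of the normals along which the control has no effect. The key fact is that $\mathcal Ah$ is linear in $h$.

**Lemma 3:** *Let Assumption (A) hold.*

*(a) There is $h_0\in\mathcal H$ with $h_0(p)\ge|p|$ on $\mathbb{R}^n$ and $\mathcal Ah_0\le-1$ on $\Sigma$.*

*(b) If $D'Z(E)=\{0\}$, then for every $\eta>0$ there is $h\in\mathcal H$ with $\|E\|_h\le\eta$ and $\mathcal Ah(p)\le-|D'p|$ on $\Sigma$.*

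## 3. Matching and triangularity are special cases of the ordering condition

**The matching condition.** If $E$ has rank $n$, every constant $p\in\ker B'$ solves (2.7) for a suitable $q$, so $Z(E)=\ker B'$. Suppose that $H$ is the identity and that all channels are disturbed. Then (O) holds if and only if $\operatorname{im}D_i\subseteq\operatorname{im}B$ for every $i$. For linear nominal plants, the matching condition of [12] is thus necessary for the regulation of the whole vector $y$ obtained there. It need not be necessary when a smaller output is regulated or a channel is undisturbed.

**Static feedback.** If $H=0$, then (O) does not depend on the $\nu_i$, and all channels may be declared disturbed. Moreover, $z$ is constant. By (2.13), under (O) the smooth static feedback $u=k(y,0)$ makes the interconnection practically ISS for all sizes $\theta$ at once.

**Chains of integrators.** Let the nominal plant be $\dot y_j=y_{j+1}$ for $j<n$ and $\dot y_n=u$. Suppose that $H$ and the $E_i$ select coordinates, with at least one coordinate for each $E_i$, and that the scalar $v_i$ enters equation number $n_i$. Let $l_i$ and $r_i$ be the smallest and largest coordinates selected by $E[\{i\}]$.

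**Corollary 1:** *For this plant, (O) fails if and only if there are channels $i,j$, possibly equal, such that both $n_i+1$ and $n_j+1$ lie in $[l_i,r_j]$.*

**Proof:** Let $E$ select a set of coordinates with minimum $l$ and maximum $r$. Then (2.7) reads $\dot p_j=-p_{j-1}-q_j$, where $p_0=p_n=0$ and $q_j=0$ for the coordinates that are not selected. The equations with $j>r$ give $p_j\equiv0$ for $j\ge r$. For $j<l$, the function $p_j$ is a bounded polynomial, so it is constant and $p_{j-1}\equiv0$.

The remaining initial values are free. If $l\ge2$, the constant $(l-1)$-th unit vector is a solution. If $l<r$, choose any smooth compactly supported $p_{r-1}$, set $p_{j-1}=-\dot p_j$ for $l<j<r$, set the other components to zero, and solve for $q_l$ and $q_r$. Hence $Z(E)$ is spanned by the unit vectors whose index $j\ge1$ satisfies $l\le j+1\le r$.

It follows that $J$ violates (O) exactly when $n_i+1\in[\min_{j\in J}l_j,\max_{j\in J}r_j]$ for all $i\in J$. In that case, two channels attaining the minimum and the maximum form the required pair. Conversely, such a pair is a violating set. ◁

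Strict-feedback structures ($r_i\le n_i$ for all $i$) and feedforward structures ($l_i\ge n_i+2$ for all $i$) pass this test. The mixed patterns that pass are of the staircase type familiar from [23, 24].

**An example with a PDE.** Consider

$$\dot y_1=y_2+v_3,\qquad \dot y_2=y_3,\qquad \dot y_3=y_4+v_2,\qquad \dot y_4=G(t)u+v_1, \tag{3.1}$$

with $Hy=(y_1,y_2,y_3)$. Blocks 1 and 2 are disturbed and conform to the envelope (2.5). They are driven by $y$ and by $(y_1,y_2,y_3)$, respectively. Block 3 is the heat equation

$$w_t=\bar p\,w_{xx}+\vartheta_1(t)K(x,y_3),\qquad w(t,0)=w(t,1)=0,\qquad |v_3|\le|\vartheta_2(t)|\,\|w\|_{L^2(0,1)},$$

where $|K(x,r)|\le|r|+|r|^{\bar q}$. The constants $\bar p>0$, $\bar q\ge1$ and the bounded functions $\vartheta_1,\vartheta_2$ are unknown.

Take $\Phi_3=\|w\|_{L^2(0,1)}$. Along classical solutions, Wirtinger's inequality gives
$$\dot\Phi_3\le-\bar p\pi^2\Phi_3+|\vartheta_1|\big(|y_3|+|y_3|^{\bar q}\big)\quad\text{whenever }\Phi_3>0.$$
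So (2.2), (2.3) hold with $\nu_3=0$, the envelope (2.5) and $\theta$ large enough.

The triples $(n_i,l_i,r_i)$ are $(4,1,4)$, $(3,1,3)$ and $(1,3,3)$. Condition (O) holds and Theorem 1 applies, although (3.1) is in neither strict-feedback nor feedforward form. If the heat equation is driven by $y_4$ instead, each channel alone still passes the test, but the pair $\{2,3\}$ fails it.

**Pairs do not suffice in general.** For $N\ge2$, consider

$$\dot\xi_i=\xi_i+\chi_i+v_{i+1},\qquad \dot\chi_i=u_i,\qquad i\in\mathbb Z/N\mathbb Z,$$

where $H=0$ and block $i$ is driven by $\chi_i$. With the outputs $\chi_i$, this plant is non-minimum phase. By (2.7), $Z(E[J])$ is spanned by the directions $\xi_i$, $i\in J$. Hence $J$ violates (O) exactly when $i\in J$ implies $i-1\in J$. Any $N-1$ of the blocks can therefore be tolerated at arbitrary strength, while all $N$ together cannot.

## 4. Proofs of Main Results

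We begin with the lemmas.

**Proof of Lemma 1:** Let $\mathcal R$ be the largest controllability subspace of the pair $(A',E')$ contained in $\ker B'$. We use the following standard facts [27, Chapters 4 and 5]. First, $\mathcal V\cap\operatorname{im}E'\subseteq\mathcal R\subseteq\mathcal V$. Second, $F$ can be chosen so that $L=-A'-E'F$ leaves $\mathcal V$ and $\mathcal R$ invariant and is Hurwitz on $\mathcal R$.

If $p_0\in\mathcal V$ and $p(t)=e^{Lt}p_0$ is bounded, then $p$ solves (2.7) with $q=Fp$. Hence $p_0\in Z(E)$.

Conversely, let $p,q$ be bounded and satisfy (2.7). The span $\mathcal X$ of the values of $p$ lies in $\ker B'$ and satisfies $A'\mathcal X\subseteq\mathcal X+\operatorname{im}E'$. Thus $p$ stays in $\mathcal V$. The essentially bounded function $\dot p-Lp=E'(Fp-q)$ then takes values in $\mathcal V\cap\operatorname{im}E'\subseteq\mathcal R$. Since $L$ is Hurwitz on $\mathcal R$, variation of constants shows that $p(t)-e^{Lt}p(0)$ is bounded. Hence $e^{Lt}p(0)$ is bounded. ◁

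**Proof of Lemma 2:** Suppose that the claim fails for some $\eta>0$. For each integer $T\ge1$, the pairs $(Ex(\cdot),x(T))$ form an affine subspace of $L^1\times\mathbb{R}^n$ at distance at least $\eta$ from the origin. By the Hahn–Banach theorem there are a measurable $q_T$ with $|q_T|\le1$ on $[0,T]$ and a vector $\pi_T$ with $|\pi_T|\le1$ such that

$$\int_0^Tq_T'Ex\,dt+\pi_T'x(T)\ge\eta\quad\text{for every continuous }u. \tag{4.1}$$

Let $\dot p_T=-A'p_T-E'q_T$ with $p_T(T)=\pi_T$. The left side of (4.1) equals $p_T(0)'x_0+\int_0^Tp_T'Bu\,dt$. Since $u$ is arbitrary, $B'p_T\equiv0$ and $p_T(0)'x_0\ge\eta$.

Choose $K$ so that $A_K=A+BK$ is Hurwitz. Since $A'p_T=A_K'p_T$, we have

$$p_T(t)=e^{A_K'(T-t)}\pi_T+\int_t^Te^{A_K'(\tau-t)}E'q_T(\tau)\,d\tau.$$

Extend $q_T$ by zero and pass to a subsequence that converges weak-* in $L^\infty$ to some $q$. For each $t$, the vectors $p_T(t)$ converge to
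$$p(t)=\int_t^{\infty}e^{A_K'(\tau-t)}E'q(\tau)\,d\tau.$$
This function is bounded and satisfies $B'p\equiv0$, so it solves (2.7). Thus $p(0)\in Z(E)$ and $p(0)'x_0\ge\eta$, a contradiction. ◁

**Proof of Lemma 3:** (a) Let $A_K$ be as above, and let $Q$ be positive definite with $A_KQ+QA_K'$ negative definite. For $h(p)=\sqrt{p'Qp}$ and $p\in\Sigma$, we have $\mathcal Ah(p)=p'A_KQp/h(p)<0$. A large multiple of $h$ serves as $h_0$.

(b) Let $x_0$ be a column of $D$, and take $T$ and $x$ from Lemma 2 with tolerance $\eta_1>0$. Put $\Xi(t)=[\,x(t)\ \ \tau e^{At}\,]$, with $\tau>0$ so small that
$$\int_0^T|E\Xi(t)|\,dt+|\Xi(T)|<\eta_1.$$
Since $\Xi(t)$ has rank $n$, the function $g(p)=\int_0^T|\Xi(t)'p|\,dt$ belongs to $\mathcal H$. Also $\|E\|_g\le\eta_1$.

For $p\in\Sigma$ we have $p'A\Xi=p'\dot\Xi$. Therefore

$$\mathcal Ag(p)=\int_0^T\frac{p'\dot\Xi\,\Xi'p}{|\Xi'p|}\,dt=|\Xi(T)'p|-|\Xi(0)'p|\le\eta_1-|x_0'p|.$$

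The function $\tilde g=g+\eta_1h_0$ thus satisfies $\mathcal A\tilde g(p)\le-|x_0'p|$ on $\Sigma$, and $\|E\|_{\tilde g}\le\eta_1(1+\|E\|_{h_0})$. Sum these functions over the columns of $D$ and take $\eta_1$ small. ◁

**Proof of Theorem 1:** Number the channels as in (2.8). Replace $\gamma(\theta,r)$ by the larger function $1+\int_0^{r+1}\gamma(\theta,l)\,dl$. This preserves (2.2) and (2.3). Each $\gamma_i(\theta,\cdot)$ is now convex and non-decreasing, and $\gamma_i(\theta,r)\ge r$.

<u>Step 1:</u> Certificates.

Consider tuples $X=(h,c_1,\dots,c_N)\in\mathcal H\times(0,+\infty)^N$. They are added, scaled and compared componentwise, with the functions $h$ compared pointwise on the unit sphere. We say that $(y,\Phi)$ *lies in* $X$ if $y\in\Omega_h$ and $\Phi_i\le c_i$ for all $i$. We call $X$ *accurate* if $\|H\|_h<\sqrt{2\varepsilon}$. In that case $V<\varepsilon$ on $\Omega_h$.

For $s\ge1$, let $\mathcal C_s$ be the set of tuples, called *certificates* for size $s$, that satisfy

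$$\gamma_i(s,\|E_i\|_h)<c_i,\qquad i=1,\dots,N, \tag{4.2}$$

$$\mathcal Ah(p)+\sum_{i=1}^N\gamma_i(s,c_i)|D_i'p|<0\qquad\text{for all }p\in\Sigma. \tag{4.3}$$

The set $\mathcal C_s$ is convex and shrinks as $s$ grows. The accurate tuples also form a convex set.

<u>Step 2:</u> Existence of certificates.

We prove two claims for every $s\ge1$.

**(C1)** If $\bar X=(\bar h,\bar c)$ satisfies $\mathcal A\bar h<0$ on $\Sigma$, then there is $X\in\mathcal C_s$ with $X>\bar X$. If $\bar X$ is accurate and all channels are disturbed, $X$ can be chosen accurate.

**(C2)** The set $\mathcal C_s$ contains an accurate element.

Both follow by treating the channels in the order $N,N-1,\dots,1$. Suppose that $h,c_{i+1},\dots,c_N$ satisfy (4.2) for the indices larger than $i$, and satisfy (4.3) with the sum restricted to those indices. To *treat channel $i$*, first choose any $c_i>\gamma_i(s,\|E_i\|_h)$. Then replace $h$ by

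$$h+\gamma_i(s,c_i)\,g,$$

where $g$ is given by Lemma 3(b) with $D=D_i$ and $E=E[\{i,\dots,N\}]$. By linearity, (4.3) now holds with the sum over the indices $i,\dots,N$.

The number $\eta$ in Lemma 3 is chosen after $c_i$. We take it so small that the strict inequalities (4.2) for the indices $i,\dots,N$ persist. If one of these channels is disturbed, then $H$ is a submatrix of $E$. In that case the inequality $\|H\|_h<\sqrt{2\varepsilon}$ can also be preserved, provided that it held before.

For (C1), start from $\bar h$ and choose $c_i>\bar c_i$ at each stage.

For (C2), let $l$ be the largest index with $\nu_l=1$, or $l=0$ if there is none. Start from $h_0$ and treat the channels $N,\dots,l+1$. These are undisturbed, so $\gamma_i(s,\lambda r)\le\lambda\gamma_i(s,r)$ for $\lambda\in(0,1]$. Multiplying $h,c_{l+1},\dots,c_N$ by $\lambda$ therefore preserves the inequalities obtained so far. Choose $\lambda$ so that the scaled function satisfies $\|H\|_h<\sqrt{2\varepsilon}$. Then treat the channels $l,\dots,1$, preserving this inequality.

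<u>Step 3:</u> A two-parameter family.

Put $X_0=(h_0,1,\dots,1)$. We construct tuples $X(s,\zeta)$ and $W(s)$ for $s>0$ and $\zeta\ge1$. They are smooth jointly in $s$, $\zeta$ and $p\neq0$, and have the following properties.

* **(F1)** $X(s,\zeta)\in\mathcal C_s$ for $s\ge1$.
* **(F2)** $\partial_sX>0$, and $X(s,\zeta)\to0$ as $s\to0$, locally uniformly in $\zeta$.
* **(F3)** $X(s,\zeta)$ is accurate for $s\le\zeta$.
* **(F4)** $X(s,\zeta)=W(s)\ge sX_0$ for $s\ge\zeta+1$, and $W$ is increasing.
* **(F5)** If all channels are disturbed, then $X(s,\zeta)\le W(s)$ for all $s,\zeta$.

By (C2), choose accurate $Y_j\in\mathcal C_{j+2}$ for $j\ge1$. If all channels are disturbed, use (C1) to choose them with $Y_j<Y_{j+1}$. Set $Y_0=W_0=0$. By (C1), choose recursively $W_j\in\mathcal C_{j+2}$ with

$$W_j>W_{j-1}+Y_j+Y_{j+1}+jX_0,\qquad j\ge1. \tag{4.4}$$

Let $\hat W$ be the piecewise linear interpolation with $\hat W(j)=W_j$. Let $\varrho$ be a smooth probability density supported in $(1,2)$, and define

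$$W(s)=\int_1^2\varrho(\lambda)\hat W(\lambda s)\,d\lambda. \tag{4.5}$$

The substitution $\tau=\lambda s$ shows that $W(s)$ is a locally finite convex combination of the $W_j$ with $j\ge\lfloor s\rfloor$, with smooth coefficients. Hence $W(s)\in\mathcal C_s$ for $s\ge1$. All slopes of $\hat W$ are positive, so $\partial_sW>0$ and $W(s)\ge\hat W(s)\ge sX_0$.

Fix a smooth non-decreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,+\infty)$. We define a family $Y(s,\zeta)$ in one of two ways.

If all channels are disturbed, apply the interpolation and the smoothing (4.5) to the increasing sequence $Y_j$. The result does not depend on $\zeta$, and $Y\le W$ everywhere.

Otherwise, choose $\tau_j>0$ so small that $\tilde Y_j(s)=\frac{s}{s+\tau_j}Y_j$ belongs to $\mathcal C_{j+2}$ for all $s\ge1$. This is possible because (4.2), (4.3) are strict and $\Sigma$ is compact. For $j\le\zeta\le j+1$, put

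$$Y(s,\zeta)=(1-\psi(\zeta-j))\tilde Y_j(s)+\psi(\zeta-j)\tilde Y_{j+1}(s).$$

In both cases $Y$ is smooth and accurate, it satisfies (F2), and it belongs to $\mathcal C_s$ for $1\le s\le\zeta+1$. By (4.4), we also have $Y(s,\zeta)\le W(s)$ for $s\ge\zeta$. Finally, set

$$X(s,\zeta)=(1-\psi(s-\zeta))Y(s,\zeta)+\psi(s-\zeta)W(s).$$

Property (F1) follows from convexity. In $\partial_sX$, the term containing the derivative of $\psi$ is non-negative, because $W\ge Y$ for $s\ge\zeta$. This gives (F2). Properties (F3)–(F5) are immediate.

From now on, $h(p,s,\zeta)$ and $c_i(s,\zeta)$ denote the components of $X(s,\zeta)$, and $\nabla$ acts on $p$.

<u>Step 4:</u> The feedback.

Fix $\zeta$ and $y\ne0$. By (F2) and (F4), the function
$$s\mapsto\max_{|p|=1}\frac{p'y}{h(p,s,\zeta)}$$
is continuous and decreases strictly from $+\infty$ to $0$. Let $S(y,\zeta)$ be the value of $s$ at which it equals $1$.

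A maximizer $p$ for this value of $s$ is a zero of the non-negative convex function $p\mapsto h(p,s,\zeta)-p'y$. Hence

$$y=\nabla h(p,s,\zeta). \tag{4.6}$$

Conversely, (4.6) with $|p|=1$ implies, by convexity and homogeneity, that $s=S(y,\zeta)$ and that $p$ is a maximizer. The maximizer is unique. Indeed, two maximizers cannot be antipodal, and $h$ would be affine on the segment between them, contrary to the Hessian condition. Denote the maximizer by $P(y,\zeta)$.

The map $(p,s)\mapsto\nabla h(p,s,\zeta)$, with $p$ on the unit sphere, has an invertible differential. To see this, suppose that $\nabla^2h\,\delta p+\nabla\partial_sh\,\delta s=0$ with $\delta p\perp p$. Multiplication by $p'$ gives $\partial_sh\,\delta s=0$. So $\delta s=0$, and then $\delta p=0$. By the implicit function theorem, $S$ and $P$ are smooth for $y\ne0$. Setting $S(0,\zeta)=0$ makes $S$ continuous.

Differentiating (4.6) along an absolutely continuous curve with $y\neq0$ and multiplying by $P'$ gives

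$$\partial_sh\;\dot S=P'\dot y-\partial_\zeta h\;\dot\zeta. \tag{4.7}$$

Next, choose a smooth function $\kappa>0$ such that, for $|p|=1$ and $s,\zeta\ge1$,

$$\mu(p,s,\zeta):=\frac{\kappa(s+\zeta)}{s}|B'p|^2-\mathcal Ah(p,s,\zeta)-\sum_{i=1}^N\gamma_i\big(s,c_i(s,\zeta)\big)|D_i'p|>0. \tag{4.8}$$

Such a function exists. For bounded $s+\zeta$, the points at which the left side of (4.3) is non-negative form a compact set, and $B'p\ne0$ on this set by (F1).

Choose also a smooth function $g:[1,+\infty)\to(0,1]$ such that, for $|p|=1$, $s,\zeta\ge1$ and all $i$,

$$\Gamma g(\zeta)\|H\|_h^2\,|\partial_\zeta h|\le\mu,\qquad \Gamma g(\zeta)\|H\|_h^2\,|\partial_\zeta c_i|\le\alpha(s,c_i). \tag{4.9}$$

By (F4), the left sides vanish for $s>\zeta+1$. For bounded $\zeta$, the remaining values of $(p,s,\zeta)$ range over a compact set. So such a $g$ exists.

Let $\varphi$ solve $d\varphi/d\tau=g(\varphi)$ with $\varphi(0)=1$. It is a smooth increasing bijection from $\mathbb{R}_+$ onto $[1,+\infty)$, and $\varphi(\tau)\le1+\tau$. Define

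$$\zeta=\varphi(e^z),\qquad k(y,z)=-\psi\big(2S(y,\zeta)-1\big)\,\kappa\big(S(y,\zeta)+\zeta\big)\,B'P(y,\zeta), \tag{4.10}$$

with $k(0,z)=0$. The map $k$ vanishes where $S\le1/2$, so it is smooth everywhere. The update law (2.9) becomes

$$\dot\zeta=\Gamma g(\zeta)\big(V(y)-\varepsilon\big)^+. \tag{4.11}$$

<u>Step 5:</u> A Lyapunov function.

Consider a closed-loop solution of size $\theta$. Let $\sigma_i(\cdot,\zeta)$ be the inverse of $c_i(\cdot,\zeta)$, with $\sigma_i(0,\zeta)=0$, and put

$$U=\max\big(S(y,\zeta),\sigma_1(\Phi_1,\zeta),\dots,\sigma_N(\Phi_N,\zeta)\big).$$

Then $U\le s$ if and only if $(y,\Phi)$ lies in $X(s,\zeta)$. The function $U(t)$ is continuous. Near any $t>0$ with $U(t)>\theta$, it is the maximum of finitely many absolutely continuous functions. At almost every such $t$, its derivative equals that of any term attaining the maximum.

Fix such a time, put $s=U(t)>\theta$, and evaluate $h$ and $c_i$ at $(s,\zeta(t))$. By (F1) and (4.2),

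$$|E_iy|\le\gamma_i(\theta,|E_iy|)\le\gamma_i(s,\|E_i\|_h)<c_i. \tag{4.12}$$

Since $\Phi_i\le c_i$, inequality (2.3) gives $|v_i|\le\gamma_i(s,c_i)$. Moreover, (4.11) gives $0\le\dot\zeta\le\frac12\Gamma g(\zeta)\|H\|_h^2$.

Suppose that $S=U$. Then $y=\nabla h(P,s,\zeta)$ and $u=-\kappa(s+\zeta)B'P$. By (2.4),
$$P'BGu\le-\frac{\kappa(s+\zeta)}{s}|B'P|^2.$$
Hence (2.1) and (4.8) give $P'\dot y\le-\mu$. From (4.7) and (4.9) we obtain $\partial_sh\,\dot U\le-\mu/2$.

Suppose instead that $\sigma_i=U$. Then $\Phi_i=c_i$, and (4.12) together with (2.2) gives $\dot\Phi_i\le-\alpha(\theta,c_i)\le-\alpha(s,c_i)$. By (4.9),
$$\partial_sc_i\,\dot U=\dot\Phi_i-\partial_\zeta c_i\,\dot\zeta\le-\alpha(s,c_i)/2.$$

For $r\ge1$, let $\rho(r)$ be the minimum of $\mu/(2\partial_sh)$ and of the quantities $\alpha(s,c_i)/(2\partial_sc_i)$ over $|p|=1$ and $s,\zeta\in[1,r]$. This function is positive, non-increasing and independent of $\theta$. We have shown that a.e.

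$$U>\theta\ \Rightarrow\ \dot U\le-\rho\big(\max(U,\zeta)\big). \tag{4.13}$$

<u>Step 6:</u> The estimates.

Put $r_0=2+e^{s_0}$ and $\bar r=\max(r_0,\theta)$. We have $\zeta(0)\le r_0-1$. By (F4), $X(r_0,\zeta(0))\ge r_0X_0$, so $U(0)\le r_0$. Implication (4.13) then gives $U(t)\le\bar r$ for all $t$.

Whenever $\zeta\ge\bar r$, the state lies in the accurate tuple $X(\bar r,\zeta)$, and so $\dot\zeta=0$. Hence $\zeta(t)\le\bar r$ for all $t$.

Let $b(r)$ be the maximum of $|y|+\sum_i\Phi_i$ over the states that lie in $W(r+1)$. By (F2) and (F4), $X(\bar r,\zeta)\le W(\bar r+1)$. Therefore

$$|y(t)|+\sum_i\Phi_i(t)\le b(\bar r),\qquad z(0)\le z(t)\le\ln\varphi^{-1}(\bar r). \tag{4.14}$$

Now fix $t$ and distinguish two cases.

If $U(t)>\theta$, then (4.13) shows that $U>\theta$ on $[0,t]$. In particular $\bar r=r_0$, and $0<U(t)\le r_0-\rho(r_0)t$. Combining this with (4.14), we get

$$|y(t)|+\sum_i\Phi_i(t)\le b(r_0)\exp\big(r_0/\rho(r_0)\big)\,e^{-t}. \tag{4.15}$$

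If $U(t)\le\theta$, the state lies in $X(\theta,\zeta(t))$. This tuple is accurate when $\zeta(t)\ge\theta$, and it is bounded by $W(\theta+1)$ otherwise. Hence

$$|Hy(t)|\le\max\big(\sqrt{2\varepsilon},\,|H|\,b(\theta)\big). \tag{4.16}$$

When all channels are disturbed, (F5) gives in this case the stronger bound $|y(t)|+\sum_i\Phi_i(t)\le b(\theta)$.

The functions of $s_0$ and of $\theta$ in these bounds are finite and non-decreasing. They therefore yield (2.10), (2.11) and (2.13) for a sufficiently large continuous non-decreasing $\beta$.

Finally, let $T=+\infty$. By (4.14), (2.3) and (2.4), both $y$ and $\dot y$ are essentially bounded. So $\frac{d}{dt}e^{z}=\Gamma(V(y)-\varepsilon)^+$ is uniformly continuous, and its integral is finite. Barbălat's lemma [15] shows that it tends to zero, which is (2.12). ◁

We turn to the negative result.

**Proof of Theorem 2:**

<u>Step 1:</u> A subsystem in which $u$ does not appear.

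Let $E=E[J]$, and take $F$ and $L$ from Lemma 1. The space $Z(E)$ is not a finite union of proper subspaces. Hence it contains a vector $p_0$ with $D_i'p_0\ne0$ for all $i\in J$.

Let the columns of $\Pi$ be a basis of the span of $p_0,Lp_0,L^2p_0,\dots$, which is contained in $Z(E)$. Define $\Lambda$ by $L\Pi=-\Pi\Lambda'$. Then $\Pi'B=0$ and $\Pi'A=\Lambda\Pi'-\Pi'F'E$. Whatever the input is, $\xi=\Pi'y$ satisfies

$$\dot\xi=\Lambda\xi-\Pi'F'Ey+\sum_{i\in J}\Pi'D_iv_i, \tag{4.17}$$

where $\Pi'D_i\ne0$ for all $i\in J$.

The matrix $\Lambda$ is cyclic, so each of its eigenvalues has exactly one Jordan block. Since $e^{-\Lambda t}$ is bounded for $t\ge0$, all eigenvalues have non-negative real part, and those on the imaginary axis are simple.

<u>Step 2:</u> A norm that every channel can increase.

Choose a complex Jordan basis of $\Lambda$ that is closed under conjugation. Scale it so that the superdiagonal entries in the block of an eigenvalue $\lambda$ equal $\operatorname{Re}\lambda$. Let $\|\xi\|_*$ be the sum of the moduli of the coordinates of $\xi$ in this basis. On each block, the induced norm of $e^{-\Lambda}$ is at most $e^{-\operatorname{Re}\lambda}e^{\operatorname{Re}\lambda}=1$. Therefore

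$$\|e^{\Lambda}\xi\|_*\ge\|\xi\|_*. \tag{4.18}$$

For $i\in J$ and a continuous function $v$ on $[0,1]$, put
$$T_iv=\int_0^1e^{\Lambda(1-\tau)}\Pi'D_iv(\tau)\,d\tau.$$
The range of $T_i$ is the reachable subspace of $(\Lambda,\Pi'D_i)$, which is non-zero and $\Lambda$-invariant. Its complexification contains an eigenvector. Since the eigenspaces are one-dimensional, it contains a basis vector $f$.

Let $\xi$ be real, with coordinate $\xi_f$ along $f$. Put $\sigma=\xi_f/|\xi_f|$, or $\sigma=1$ if $\xi_f=0$. Adding $r\operatorname{Re}(\sigma f)$ to $\xi$, with $r\ge0$, increases $\|\xi\|_*$ by exactly $r$. If $f$ is real, one modulus increases by $r$. Otherwise, two moduli increase by $r/2$ each.

The vector $\operatorname{Re}(\sigma f)$ is a combination of $\operatorname{Re}f$ and $\operatorname{Im}f$ with coefficients in $[-1,1]$, and both of these lie in the range of $T_i$. Consequently there is a constant $M$ with the following property. For every $i\in J$ and every real $\xi$, some continuous $v$ with $|v|\le M$ satisfies

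$$\|\xi+rT_iv\|_*=\|\xi\|_*+r\qquad\text{for all }r\ge0. \tag{4.19}$$

<u>Step 3:</u> The rule.

Choose $C>0$ such that, for all $y$ and all $\tau\in[0,1]$,
$$\|e^{\Lambda\tau}\Pi'F'Ey\|_*\le C\Big(\sum_{i\in J}|E_iy|+\nu_J|Hy|\Big).$$
Set $a_i=E_iy/|E_iy|$, with $a_i=0$ when $E_iy=0$. Then $\dot w_i=-w_i+|E_iy|+\delta_i$, and $w_i\ge0$. Write $\bar w=\sum_{i\in J}w_i$.

At each integer time $\ell\ge0$, apply (4.19) successively for the indices $i\in J$, starting from $e^\Lambda\xi(\ell)$ and using $r=eCw_i(\ell)$. This gives continuous functions $\bar v_i$ with $|\bar v_i|\le M$ and

$$\Big\|e^\Lambda\xi(\ell)+eC\sum_{i\in J}w_i(\ell)T_i\bar v_i\Big\|_*=\|e^\Lambda\xi(\ell)\|_*+eC\bar w(\ell). \tag{4.20}$$

On $[\ell,\ell+1)$, take $v_i(t)=eCw_i(\ell)\bar v_i(t-\ell)$. Since $w_i(t)\ge w_i(\ell)/e$ on this interval, we can write $v_i=b_iw_i$ with $|b_i|\le e^2CM$.

By (4.17), (4.18) and (4.20),

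$$\|\xi(\ell+1)\|_*\ge\|\xi(\ell)\|_*+eC\bar w(\ell)-C\int_\ell^{\ell+1}\Big(\sum_{i\in J}|E_iy|+\nu_J|Hy|\Big)dt.$$

The equations for the $w_i$ give

$$eC\bar w(\ell+1)\ge C\int_\ell^{\ell+1}\sum_{i\in J}\big(|E_iy|+\delta_i\big)dt.$$

When these two inequalities are added, the terms $|E_iy|$ cancel. Thus $\Psi=\|\xi\|_*+eC\bar w$ satisfies

$$\Psi(\ell+1)\ge\Psi(\ell)+C\int_\ell^{\ell+1}\Big(\sum_{i\in J}\delta_i-\nu_J|Hy|\Big)dt.$$

Summation gives (2.15) for a sufficiently large $R\ge e^2CM$.

<u>Step 4:</u> The two cases.

If $y$ and the $\delta_i$ are bounded, so are the $w_i$. The left side of (2.15) is then bounded above, uniformly in $\ell$. This proves (a) and (b).

It remains to verify the size. Take $\Phi_i=0$ for $i\notin J$ and $\Phi_i=w_i$ for $i\in J$, except that in case (b) we take $\Phi_j=\max(w_j,4\delta_j)$. Inequalities (2.3) and (2.4) are clear. Apart from the exceptional index, $\Phi_i>\theta(\nu_i+|E_iy|)$ implies $|E_iy|+\delta_i\le\Phi_i/2$, so $\dot\Phi_i\le-\Phi_i/2$.

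For the exceptional index, suppose that $\Phi_j>4|E_jy|$. Almost everywhere on the set where $\Phi_j=w_j$, we have $\dot\Phi_j\le-\Phi_j/2$. Almost everywhere on the set where $\Phi_j=4\delta_j$, we have $\dot\Phi_j=-\Phi_j^2/4$. Hence (2.2) holds for the envelope (2.6). ◁

**Proof of Theorem 3:** Theorem 1 gives (I)⇒(II), and (II)⇒(III) is immediate.

Suppose that (III) holds and that some set $J$ violates (O). If $\nu_J=1$, use case (a) of Theorem 2 with $\bar\delta>\sqrt{2\varepsilon}$. If $\nu_J=0$, use case (b). Let $\theta$ be the size stated there, which does not depend on the controller, and take the feedback that (III) provides for this $\theta$.

Under the rule of Theorem 2, the equations for $(y,w,\eta)$ have a continuous right-hand side on each interval $[\ell,\ell+1]$. Peano's theorem gives a maximal solution. By Step 4 of the preceding proof, it has size $\theta$. By (III) it is bounded, so it is global and satisfies (2.12). This contradicts Theorem 2. ◁

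## 5. Concluding Remarks

For a stabilizable linear plant with measured state, the possibility of escaping small-gain conditions depends only on where the unmodeled blocks are attached and on which of them are disturbed. Whenever each known size of uncertainty can be handled by some controller, all sizes can be handled by one smooth feedback with the DADS update law.

Several questions remain. The feedback (4.10) is defined implicitly, and we have not tried to keep its gains or transients moderate. The proof of necessity uses blocks that have memory and vary in time, so Theorem 3 does not give a criterion for memoryless or time-invariant uncertainty. Nonlinear nominal plants, and plants for which only part of $y$ is measured, also lie outside the present result.
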